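\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Statistical Dimension under Changes of Bandwidth:\\
Sharp Growth Bounds for Every Dataset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The statistical dimension $s_\lambda$ of a kernel matrix determines how many
leverage-sampled Fourier features suffice for kernel ridge regression. Known
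bounds on it describe the worst dataset in a domain, or an asymptotic regime.
They do not say how it responds, on a given dataset, to a change of bandwidth.
We determine the largest possible response.

For the Gaussian kernel, and for every kernel with a log-concave spectral
density, dividing the bandwidth by $t\ge1$ multiplies the statistical dimension
of any dataset in $\RR^d$ by at most $t^d$. The factor is exact. It follows that
the classical phase-space approximation to the statistical dimension is a
non-asymptotic lower bound, with constant one. For the Gaussian kernel we also
remove the dimension: the factor is at most $t^{O(\log(e+s_\lambda))}$,
regardless of the number of points, their diameter and the regularization. A
matching construction shows that the worst-case growth exponent is
$\Theta(\min\{d,\log s_\lambda\})$ for every $t>1$.
\end{abstract}

\section{Introduction}

Given points $X=(x_1,\dots,x_n)$ in $\RR^d$, responses $y\in\RR^n$ and a
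parameter $\lambda>0$, \emph{kernel ridge regression} solves
$(K+\lambda I)\alpha=y$, where $K=K(X)$ has entries $k(x_i-x_j)$. The variance of
the estimator and the cost of approximating it are both controlled by the
\emph{statistical dimension}
\[
s_\lambda(X)\equiv\Tr\big(K(K+\lambda I)^{-1}\big).
\]
Avron, Kapralov, Musco, Musco, Velingker and Zandieh~\cite{AKM} showed that
$O(s_\lambda\log s_\lambda)$ Fourier features, drawn according to the \emph{ridge
leverage function}, give a spectral approximation of $K+\lambda I$. The same
quantity governs the size of Nystr\"om approximations~\cite{AM,MM}.

For the Gaussian kernel and data in $[-R,R]^d$, Corollary~18 of~\cite{AKM} bounds
$s_\lambda$ by
$O_d\big(R^d\log^{d/2}(n/\lambda)+\log^{2d}(n/\lambda)\big)$. The accompanying
lower bound uses an evenly spaced grid, on the principle that spreading the points
out raises the statistical dimension. Thus the \emph{worst} dataset in a large
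cube has statistical dimension roughly proportional to the volume. A particular
dataset may lie far below this bound, and in high dimension it usually does.

This leaves a basic question: when a \emph{fixed} dataset is spread out by a
factor $t$, how much can its statistical dimension grow? Replacing $X$ by $tX$ is
the same as dividing the bandwidth by $t$. So we are asking whether a problem that
is cheap at one bandwidth can become expensive at a nearby one.

The individual eigenvalues offer no reassurance. For points in a short interval,
dilation multiplies the $j$th eigenvalue of the Gaussian kernel matrix by about
$t^{2(j-1)}$. Hence no inequality $K(tX)\preceq C(t)K(X)$ holds, even for $d=1$.
When $t^2$ is an integer, $K(tX)$ is an entrywise power of $K(X)$, and counting
ranks gives $s_\lambda(tX)\le(2s)^{t^2}+2t^2s$ with $s=s_\lambda(X)$. The true
growth is much slower. We prove the following.

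\begin{itemize}
\item Statistical dimension never grows faster than volume. If the spectral
density of the kernel is log-concave, then for all $X$, $\lambda>0$ and $t\ge1$,
\[
s_\lambda(tX)\le t^d\,s_{t^d\lambda}(X)\le t^d\,s_\lambda(X)
\]
(Theorem~\ref{thm:volume}). The factor $t^d$ is optimal
(Corollary~\ref{cor:sharp}). The proof rests on an exact identity for the ridge
leverage function.

\item When the data come from a density, the phase-space integral that gives the
asymptotics of the statistical dimension is a lower bound at every bandwidth and
every regularization. It suffices that either the data density or the spectral
density be log-concave (Theorem~\ref{thm:weyl}).

\item For the Gaussian kernel, every dataset grows as if its dimension were
logarithmic in its statistical dimension. For a universal constant $C$ and all
$t\ge1$,
\[
s_\lambda(tX)\le t^{\min\{d,\;C\log(e+s_\lambda(X))\}}\,s_\lambda(X)
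\]
(Theorem~\ref{thm:free}). The exponent is optimal up to a universal constant, for
small and large $t$ alike (Theorem~\ref{thm:lower}).

\item For all radially non-increasing spectral densities, including those of the
Laplace, Mat\'ern and rational quadratic kernels, the $t^d$ bound holds for the
information gain $\log\det(I+K/\lambda)$. It therefore holds for $s_\lambda$ up to
a logarithmic factor (Theorem~\ref{thm:logdet}).
\end{itemize}

\section{Preliminaries}

\subsection{Setup and Notation}

We write $A^*$ for the adjoint, $A\circ B$ for the entrywise product,
$[A,B]=AB-BA$, and $\preceq$ for the semidefinite order. The spectral and
Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural unless
a base is shown. The letter $C$ denotes a universal constant that may change from
line to line. Datasets may contain repeated points.

A kernel is specified by its \emph{spectral density}, a probability density $p$ on
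$\RR^d$:
\[
k(x)=\int e^{-i\langle x,\eta\rangle}p(\eta)\,d\eta .
\]
We do not require $p$ to be even, so $K$ may be complex Hermitian. The
\emph{Gaussian kernel} is $k(x)=e^{-\|x\|^2/2}$, for which $p$ is the standard
normal density. With $z(\eta)_j=e^{-i\langle x_j,\eta\rangle}$ we have
$K=\int z(\eta)z(\eta)^*p(\eta)\,d\eta$. From now on $R\equiv(K+\lambda I)^{-1}$.

\begin{defn}
The \emph{cross leverage} of two frequencies is
\[
\tau_\lambda(\eta,\xi)\equiv\sqrt{p(\eta)p(\xi)}\;z(\eta)^*Rz(\xi).
\]
Its diagonal $\tau_\lambda(\eta)\equiv\tau_\lambda(\eta,\eta)$ is the ridge
leverage function of~\cite{AKM}, and
$\int\tau_\lambda(\eta)\,d\eta=\Tr(RK)=s_\lambda(X)$.
\end{defn}

\subsection{Basic Properties of the Statistical Dimension}

\begin{prop}\label{prop:basic}
Let $s=s_\lambda(X)$.
\begin{enumerate}
\item[(a)] We have $s\le n/\lambda$. At most $2s$ eigenvalues of $K$ exceed
$\lambda$, and the others sum to at most $2\lambda s$.
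\item[(b)] If $K$ is the Gram matrix of $\phi_1,\dots,\phi_n$, and
$\tilde\phi_1,\dots,\tilde\phi_n$ span a space of dimension at most $r$, then
$s\le r+\lambda^{-1}\sum_i\|\phi_i-\tilde\phi_i\|^2$.
\item[(c)] If $X$ is partitioned into $X_1,\dots,X_m$, then
$\max_l s_\lambda(X_l)\le s\le\sum_l s_\lambda(X_l)$.
\item[(d)] For the Gaussian kernel, $s_\lambda(tX)$ is non-decreasing in $t>0$.
\end{enumerate}
\end{prop}
\begin{proof}
Part (a) follows from $\frac12\min\{1,u\}\le u/(1+u)\le\min\{1,u\}$. Part (b)
follows from the same bound and the Eckart--Young theorem. The first inequality in
(c) is eigenvalue interlacing. The function $A\mapsto\Tr(A(A+\lambda I)^{-1})$ is
concave and unitarily invariant, so averaging over conjugations by diagonal
unitaries cannot decrease it. The block diagonal part of $K$ is such an average of
$K$, which completes (c). For the Gaussian kernel and $t\ge1$, so is
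$K(tX)=K(X)\circ K(\sqrt{t^2-1}\,X)$, which gives (d).
\end{proof}

\subsection{Related Work}

The dependence of kernel complexity on bandwidth has mostly been studied for the
worst case over a domain. Besides~\cite{AKM}, see Steinwart and
Fischer~\cite{SF} for covering numbers of Gaussian kernel spaces, and Janz,
Akhavan and Tsybakov~\cite{JAT} for recent bounds on the maximum statistical
dimension and information gain over designs. Berkenkamp, Schoellig and
Krause~\cite{BSK} bound the regret of Bayesian optimization by the information
gain of the queried points at a reduced bandwidth, which can then be replaced by
its worst case. To our knowledge, no earlier work gives growth bounds like ours
for an arbitrary fixed dataset.

For radially non-increasing $p$, the inequality $p(\eta)\le p(\eta/t)$ gives
$K(X)\preceq t^dK(tX)$. This is the familiar comparison of reproducing kernel
norms; see Bull~\cite[Lemma~4]{Bull} and Belkin~\cite[Theorem~7]{Bel}.
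Meckes~\cite[Theorem~5.4]{Mec} used such a comparison to prove that the magnitude
of a compact subset of $\RR^d$ grows by at most $t^d$ under dilation. That
statement is the closest in form to Theorem~\ref{thm:volume}. For the statistical
dimension, however, the comparison bounds $s_\lambda(tX)$ only from below.

Closest in method is Stubbe's proof of sharp Lieb--Thirring
inequalities~\cite{Stu}, which builds on the trace identities of Harrell and
Stubbe~\cite{HS}. There a commutator identity gives monotonicity in a coupling
constant, and the semiclassical limit then becomes an inequality.
Sections~\ref{sec:volume} and~\ref{sec:weyl} carry out this plan for kernel
matrices. The limit itself is classical, and goes back to Kac, Murdock and
Szeg\H{o}~\cite{KMS} and Widom~\cite{Wid}.

The dimension-free bound borrows three tools: landmark selection by ridge leverage
scores~\cite{AM,MM}, a case of the linear entropy inequality of K\"onig and
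Smith~\cite{KS}, and a recurrence for power sums in the manner of
Tur\'an~\cite{Tur}. We prove the versions that we need, taking strong
subadditivity of entropy~\cite{LR} as known. The proof in \S\ref{sec:logdet} is
modeled on arguments for the monotonicity of mean entropy in translation-invariant
systems~\cite{KK}.

\section{The Ridge Leverage Function and Volume Growth}\label{sec:volume}

Translating $p$ conjugates $K$ by a diagonal unitary matrix. The infinitesimal
form of this symmetry ties the ridge leverage function to the cross leverage. It
yields an exact formula for the difference between the growth rate of the
statistical dimension and that of volume.

For a coordinate $b$, let $D_b=\diag(x_{1b},\dots,x_{nb})$. Let $X^{b,t}$ be the
dataset obtained by multiplying the $b$th coordinate of every point by $t$.

\begin{lem}\label{lem:identity}
Let $p=e^{-V}$ be positive and continuously differentiable, with
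$\int(1+\|\eta\|)(p+\|\nabla p\|)\,d\eta<\infty$. Let $s=s_\lambda(X)$. For every
coordinate $b$,
\begin{align}
\int\eta_b\,\partial_bV(\eta)\,\tau_\lambda(\eta)\,d\eta
&=s+\iint|\tau_\lambda(\eta,\xi)|^2\,\eta_b\,\partial_bV(\xi)\,d\eta\,d\xi,
\label{eq:moment}\\
\frac{d}{dt}\Big|_{t=1}s_{\lambda/t}(X^{b,t})
&=s-\frac12\iint|\tau_\lambda(\eta,\xi)|^2(\eta_b-\xi_b)
\big(\partial_bV(\eta)-\partial_bV(\xi)\big)\,d\eta\,d\xi.
\label{eq:defect}
\end{align}
\end{lem}
\begin{proof}
Since $z$ and its derivatives are bounded, the assumption justifies every
differentiation and integration by parts below. From $\partial_bz=-iD_bz$ we get
\begin{equation}\label{eq:comm}
i[K,D_b]=\int\partial_b(zz^*)\,p\,d\xi=\int zz^*\,(\partial_bV)\,p\,d\xi .
\end{equation}
Let $\ell(\eta)=z(\eta)^*Rz(\eta)$. Since $[D_b,R]=R[K,D_b]R$,
\[
\partial_b\ell(\eta)=i\,z(\eta)^*[D_b,R]z(\eta)
=\int|z(\eta)^*Rz(\xi)|^2\,\partial_bV(\xi)\,p(\xi)\,d\xi .
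\]
Multiply by $\eta_bp(\eta)$ and integrate in $\eta$. After an integration by
parts, the left side is $\int(\eta_b\partial_bV-1)\tau_\lambda(\eta)\,d\eta$. This
proves~\eqref{eq:moment}.

Next, $s_{\lambda/t}(X^{b,t})=\Tr\big(G(t)(G(t)+\lambda I)^{-1}\big)$ for
$G(t)=tK(X^{b,t})$, and
\[
G'(1)=\int\big(zz^*+\xi_b\,\partial_b(zz^*)\big)\,p\,d\xi
=\int zz^*\,\xi_b(\partial_bV)\,p\,d\xi .
\]
The derivative in~\eqref{eq:defect} is $\lambda\Tr(R^2G'(1))$. As
$\lambda R^2=R-RKR$, it equals
\[
\int\xi_b\,\partial_bV(\xi)\,\tau_\lambda(\xi)\,d\xi
-\iint|\tau_\lambda(\eta,\xi)|^2\,\xi_b\,\partial_bV(\xi)\,d\eta\,d\xi .
\]
By~\eqref{eq:moment}, this is
$s+\iint|\tau_\lambda(\eta,\xi)|^2(\eta_b-\xi_b)\partial_bV(\xi)\,d\eta\,d\xi$.
Symmetrizing in $\eta$ and $\xi$ gives~\eqref{eq:defect}.
\end{proof}

\begin{thm}\label{thm:volume}
Suppose that $p$ is log-concave. For every dataset $X$ in $\RR^d$ and every
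$\lambda>0$, the function $t\mapsto t^{-d}s_{\lambda/t^d}(tX)$ is non-increasing
on $(0,\infty)$. In particular, for all $t\ge1$,
\begin{equation}\label{eq:volume}
s_\lambda(tX)\le t^d\,s_{t^d\lambda}(X)\le t^d\,s_\lambda(X).
\end{equation}
\end{thm}
\begin{proof}
Convolving $p$ with $N(0,\varepsilon I)$ preserves log-concavity. The result
satisfies the assumptions of Lemma~\ref{lem:identity}, since a log-concave density
has a finite first moment. The kernel matrices converge as $\varepsilon\to0$, so
we may assume that the lemma applies to $p$.

Put $\sigma(t)=s_{\lambda/t^d}(tX)$. Summing~\eqref{eq:defect} over $b$ gives
\[
\sigma'(1)=d\,\sigma(1)-\frac12\iint|\tau_\lambda(\eta,\xi)|^2
\big\langle\eta-\xi,\nabla V(\eta)-\nabla V(\xi)\big\rangle\,d\eta\,d\xi
\le d\,\sigma(1),
\]
because $V$ is convex. Applying this to the dataset $tX$ with parameter
$\lambda/t^d$ gives $t\sigma'(t)\le d\,\sigma(t)$, which is the claimed
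monotonicity. Replacing $\lambda$ by $t^d\lambda$ in $\sigma(t)\le t^d\sigma(1)$
gives the first inequality in~\eqref{eq:volume}. The second holds because
$s_\lambda$ decreases in $\lambda$.
\end{proof}

For the Gaussian kernel, each direction may have its own bandwidth.

\begin{cor}\label{cor:aniso}
For the Gaussian kernel and every $d\times d$ matrix $A$ whose singular values are
at least $1$, we have $s_\lambda(AX)\le|\det A|\;s_{|\det A|\lambda}(X)$.
\end{cor}
\begin{proof}
Here $\partial_bV=\eta_b$, so the right side of~\eqref{eq:defect} is at most $s$
for each $b$ separately. As above, $s_{\lambda/t}(X^{b,t})\le t\,s_\lambda(X)$ for
$t\ge1$. By rotation invariance we may take $A$ positive and diagonal, and stretch
one coordinate at a time.
\end{proof}

\begin{rem}
Some assumption on $p$ is necessary. Let $n$ be odd, $X=(1,\dots,n)$, $\lambda=1$
and $t=1+1/n$. Let $p$ be the uniform mixture of $N(2\pi j,\varepsilon)$ over the
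integers $|j|<n/2$. As $\varepsilon\to0$, the matrix $K(X)$ tends to the all-ones
matrix and $K(tX)$ tends to $I$. Hence $s_\lambda(tX)/s_\lambda(X)\to(n+1)/2$.
\end{rem}

\section{A Phase-Space Lower Bound}\label{sec:weyl}

We now turn to data drawn from a distribution. For probability measures $\nu$ and
$\mu$ on $\RR^d$, let $A:L_2(\mu)\to L_2(\nu)$ be the integral operator with kernel
$e^{-i\langle x,\eta\rangle}$. For $\kappa>0$ put
\[
\N_\kappa(\nu,\mu)\equiv\Tr\big(A^*A(A^*A+\kappa I)^{-1}\big).
\]
When $\mu$ has density $p$, this is the statistical dimension of the integral
operator of $k$ on $L_2(\nu)$. If also $\nu$ is the empirical measure of $X$, it
equals $s_{n\kappa}(X)$. Writing $t\nu$ for the image of $\nu$ under
$x\mapsto tx$, we have
\begin{equation}\label{eq:sym}
\N_\kappa(\nu,\mu)=\N_\kappa(\mu,\nu),\qquad
\N_\kappa(t\nu,\mu)=\N_\kappa(\nu,t\mu).
\end{equation}

The operator $A^*A$ is a $\nu$-average of rank-one projections on $L_2(\mu)$. By
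the resolvent identity, $\N_\kappa$ is a $\kappa^{-1}$-Lipschitz function of
$A^*A$ in trace norm. Hence it is $\kappa^{-1}$-Lipschitz in each of the two
densities, in $L_1$ norm. Moreover, if $X_n$ consists of $n$ independent samples
from $\nu$, the law of large numbers in the trace class gives, for each $t>0$,
\begin{equation}\label{eq:lln}
s_{n\kappa}(tX_n)\to\N_\kappa(t\nu,\mu)\quad\text{almost surely.}
\end{equation}

For densities $\rho$ and $p$ of $\nu$ and $\mu$, define the \emph{phase-space
integral}
\[
\mathcal W_\kappa(\rho,p)\equiv
\iint\frac{\rho(x)p(\eta)}{(2\pi)^d\rho(x)p(\eta)+\kappa}\,dx\,d\eta .
\]
The following limit is of classical type~\cite{KMS,Wid}. We include its short
proof.

\begin{lem}\label{lem:limit}
For all probability densities $\rho$ and $p$,
$\ \lim_{t\to\infty}t^{-d}\N_{\kappa/t^d}(t\nu,\mu)=\mathcal W_\kappa(\rho,p)$.
\end{lem}
\begin{proof}
Both expressions are $\kappa^{-1}$-Lipschitz in $\rho$ and in $p$, uniformly in
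$t$. So we may take the densities smooth and compactly supported. Let $T_t$ be the
operator on $L_2(\RR^d)$ with kernel
$\sqrt{\rho(x)}\,t^dk(t(x-y))\sqrt{\rho(y)}$. Then
$\N_{\kappa/t^d}(t\nu,\mu)=\Tr(T_t(T_t+\kappa I)^{-1})$. Also
$\|T_t\|\le(2\pi)^d\|\rho\|_\infty\|p\|_\infty$ and $\Tr T_t=t^d$.

In the $m$-fold integral for $\Tr T_t^m$, substitute $x_l=x_1+y_l/t$ for $l\ge2$.
Dominated convergence gives
\[
t^{-d}\Tr T_t^m\to k^{*m}(0)\int\rho^m=(2\pi)^{d(m-1)}\int\rho^m\int p^m ,
\]
where $k^{*m}$ is the $m$-fold convolution. To finish, approximate $1/(u+\kappa)$
uniformly by polynomials on $[0,(2\pi)^d\|\rho\|_\infty\|p\|_\infty]$.
\end{proof}

Monotonicity turns this limit into an inequality.

\begin{thm}\label{thm:weyl}
If at least one of the densities $\rho$ and $p$ is log-concave, then for every
$\kappa>0$,
\[
\N_\kappa(\nu,\mu)\ge\mathcal W_\kappa(\rho,p),
\]
and $\N_\kappa(t\nu,\mu)\le t^d\N_{t^d\kappa}(\nu,\mu)$ for all $t\ge1$.
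\end{thm}
\begin{proof}
By~\eqref{eq:sym} we may assume that $p$ is log-concave. By
Theorem~\ref{thm:volume} and~\eqref{eq:lln}, the function
$t^{-d}\N_{\kappa/t^d}(t\nu,\mu)$ is non-increasing in $t$. This gives the second
claim. Its value at $t=1$ is at least its limit, which gives the first.
\end{proof}

In particular, both conclusions hold for \emph{every} spectral density when the
data distribution is Gaussian, or uniform on a convex body.
Lemma~\ref{lem:limit} also shows that Theorem~\ref{thm:volume} is exact.

\begin{cor}\label{cor:sharp}
For the Gaussian kernel in $\RR^d$ and every $t\ge1$,
$\ \sup_{X,\lambda}\,s_\lambda(tX)/s_\lambda(X)=t^d$.
\end{cor}
\begin{proof}
Let $\nu$ be uniform on the unit cube, and write
$\mathcal W_\kappa=\mathcal W_\kappa(\rho,p)$. By Lemma~\ref{lem:limit},
\[
\lim_{r\to\infty}
\frac{\N_{\kappa/r^d}(tr\nu,\mu)}{\N_{\kappa/r^d}(r\nu,\mu)}
=t^d\,\frac{\mathcal W_{t^d\kappa}}{\mathcal W_\kappa}.
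\]
Rescaling $\eta$ by $\sqrt{\log(1/\kappa)}$ shows that
$\mathcal W_\kappa\sim c_d\log^{d/2}(1/\kappa)$ as $\kappa\to0$, with $c_d>0$. So
the right side tends to $t^d$, and~\eqref{eq:lln} supplies finite datasets.
\end{proof}

\section{Dimension-Free Growth for the Gaussian Kernel}\label{sec:free}

The factor $t^d$ is of little use when $d$ is large. However, the datasets in
Corollary~\ref{cor:sharp} already have a very large statistical dimension before
they are dilated. We show that fast growth requires this.

\subsection{Upper Bound}

\begin{thm}\label{thm:free}
There is a universal constant $C$ with the following property. For the Gaussian
kernel, every dataset $X$ in $\RR^d$, every $\lambda>0$ and every $t\ge1$,
\[
s_\lambda(X)\le s_\lambda(tX)\le
t^{\min\{d,\;C\log(e+s_\lambda(X))\}}\,s_\lambda(X).
\]
\end{thm}

For example, changing the bandwidth by a factor $1+1/\log(e+s_\lambda)$ changes
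the statistical dimension by at most a constant factor, in any dimension. The same
is then true of the number of features that leverage function sampling is
guaranteed to need~\cite[Lemma~8]{AKM}. At the other extreme, the exponent
measured at one bandwidth remains valid at all smaller bandwidths.

The theorem follows from two lemmas, in which $s=s_\lambda(X)$ and
$\Lambda=\log(e+s)$.

\begin{lem}\label{lem:small}
For the Gaussian kernel, $\frac{d}{dt}\big|_{t=1}s_\lambda(tX)\le Cs\Lambda$.
\end{lem}

\begin{lem}\label{lem:large}
For the Gaussian kernel and all $t\ge2$, $\ s_\lambda(tX)\le t^{C\Lambda}s$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By Proposition~\ref{prop:basic}(d), Theorem~\ref{thm:volume} and
Lemma~\ref{lem:large}, only the exponent $C\Lambda$ for $1\le t\le2$ remains. In
this range $s_\lambda(tX)\le s_\lambda(2X)\le2^{C\Lambda}s$, so
$\log(e+s_\lambda(tX))\le C\Lambda$. Lemma~\ref{lem:small}, applied to $tX$, now
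gives $t\frac{d}{dt}\log s_\lambda(tX)\le C\Lambda$. Integrate from $1$ to $t$.
\end{proof}

\paragraph{Lemma~\ref{lem:small} Proof Outline (full proof in
Appendix~\ref{app:small}).}
The derivative is a sum of nonnegative terms, one for each coordinate and each
pair of eigenvalues. We split it into three parts. Pairs in which both eigenvalues
exceed $\lambda/\mathrm{poly}(e+s)$ are handled in all coordinates at once: the
Gaussian feature map is a tensor power of arbitrarily high order, and strong
subadditivity bounds their contribution by an entropy of size $O(s\Lambda)$. For
the other pairs we select $O(1+s^2)$ landmarks among the data. Their span has few
coordinates, and Lemma~\ref{lem:identity} bounds each of them. The coordinates
orthogonal to the span are controlled by the error of the landmark approximation.

\paragraph{Lemma~\ref{lem:large} Proof Outline (full proof in
Appendix~\ref{app:large}).}
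Integrating Lemma~\ref{lem:small} would give only $(e+s)^{t^C}$, so we argue
differently. Separated points in a ball have a kernel matrix whose smallest
eigenvalue is not too small. It follows that, apart from a few outliers, $X$ is
covered by $t^{O(\Lambda)}$ balls of radius $O(\sqrt\Lambda/t^2)$. On such a ball,
each Taylor feature of $tX$ is a multiple of a product of two Taylor features of
$X$ of half the degree. Approximating both factors multiplies ranks, and the small
radius absorbs the powers of $t$.

\subsection{Lower Bound}

\begin{thm}\label{thm:lower}
For every integer $m\ge1$ and every $t>1$ there are a dataset $X$ in $\RR^m$ and a
$\lambda>0$ such that, for the Gaussian kernel,
\[
s_\lambda(X)\le10^{8m}\qquad\text{and}\qquad
s_\lambda(tX)\ge t^{m/4}s_\lambda(X).
\]
Consequently, for all $d\ge1$, $S\ge10^8$ and $t>1$, the supremum of
$s_\lambda(tX)/s_\lambda(X)$ over datasets in $\RR^d$ and parameters $\lambda$
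with $s_\lambda(X)\le S$ is $t^{\Theta(\min\{d,\log S\})}$, with universal
constants.
\end{thm}
\begin{proof}
For $\nu=N(0,vI_m)$, the integral operator of the Gaussian kernel has eigenvalues
$(1-q)^mq^{\alpha_1+\dots+\alpha_m}$, $\alpha\in\mathbb Z_{\ge0}^m$, where
$q\in(0,1)$ solves $q/(1-q)^2=v$ \cite[\S4.3.1]{RW}.

Fix $T\ge10^4$, and take $v=1/T$ and $\kappa=T^{-m}$. Then $q\le1/T$. With
$\gamma=1/\log T$, the inequality $u/(u+\kappa)\le(u/\kappa)^\gamma$ gives
\[
\N_\kappa(\nu,\mu)\le\kappa^{-\gamma}(1-q^\gamma)^{-m}
\le\Big(\frac{e}{1-1/e}\Big)^m<5^m .
\]
The measure $T\nu$ has $v=T$, so its parameter $q$ satisfies $(1-q)^2\le1/T$. Its
eigenvalues are therefore at most $T^{-m/2}$, and they sum to $1$. Hence
\[
\N_\kappa(T\nu,\mu)\ge\frac1{T^{-m/2}+T^{-m}}>\frac12T^{m/2}\ge5^mT^{m/4}.
\]
By~\eqref{eq:lln}, some sample $X$ with $\lambda=n\kappa$ has $s_\lambda(X)\le5^m$
and $s_\lambda(TX)\ge T^{m/4}s_\lambda(X)$.

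If $t\ge10^4$, take $T=t$. Otherwise choose an integer $r$ with
$T=t^r\in[10^4,10^8]$. Then $s_\lambda(t^{j+1}X)\ge t^{m/4}s_\lambda(t^jX)$ for
some $0\le j<r$, and $s_\lambda(t^jX)\le n/\lambda=T^m\le10^{8m}$. So $t^jX$ is
the required dataset. For the last statement, take
$m=\min\{d,\lfloor\frac18\log_{10}S\rfloor\}$ and combine with
Theorem~\ref{thm:free}.
\end{proof}

\section{Information Gain for Radial Kernels}\label{sec:logdet}

The spectral densities of the Laplace and Mat\'ern kernels are not log-concave.
Like all scale mixtures of Gaussians, they are radially non-increasing. This is
enough for the \emph{information gain}
$\Gamma_\lambda(X)\equiv\log\det(I+K(X)/\lambda)$.

\begin{thm}\label{thm:logdet}
Suppose that $p(\eta)$ is a non-increasing function of $\|\eta\|$. For every $X$,
every $\lambda>0$ and every $d\times d$ matrix $A$ whose singular values are at
least $1$,
\[
\Gamma_\lambda(AX)\le|\det A|\;\Gamma_{|\det A|\lambda}(X).
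\]
Consequently, $s_\lambda(tX)\le t^d\big(1+\log(1+n/\lambda)\big)s_\lambda(X)$ for
all $t\ge1$.
\end{thm}
\begin{proof}
By approximation in $L_1$, assume that $p$ is smooth and compactly supported. For
an integrable function $q\ge0$ put $K[q]=\int zz^*q\,d\eta$, and
\[
F(q)=\log\det(I+K[q]/\lambda),\qquad
\ell_q(\eta)=z(\eta)^*(K[q]+\lambda I)^{-1}z(\eta).
\]
The derivative of $F$ at $q$ in a direction $\dot q$ is $\int\dot q\,\ell_q$.
Decreasing $q$ increases $\ell_q$. Translating $q$ translates $\ell_q$ by the same
vector.

Write $\eta=(\eta_1,\eta')$. Since
$\Gamma_{\lambda/t}(X^{1,t})=F\big(p(\eta_1/t,\eta')\big)$,
\begin{equation}\label{eq:gain}
\frac{d}{dt}\Big|_{t=1}\Gamma_{\lambda/t}(X^{1,t})
=\int|\eta_1|\,|\partial_1p(\eta)|\,\ell_p(\eta)\,d\eta .
\end{equation}
For $h\ge0$ let $q_h(\eta)=p(|\eta_1|+h,\eta')$. The translates of $q_h$ by
$\pm he_1$ both lie below $p$, because $|\eta_1\mp h|+h\ge|\eta_1|$. Hence
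$\ell_{q_h}(\eta)\ge\ell_p(\eta\pm he_1)$. Choosing the sign of $\eta_1$, we get
\[
-\frac{d}{dh}F(q_h)
=\int|\partial_1p(|\eta_1|+h,\eta')|\,\ell_{q_h}(\eta)\,d\eta
\ge\int_{|\xi_1|>h}|\partial_1p(\xi)|\,\ell_p(\xi)\,d\xi .
\]
Integrate over $h>0$. Since $q_0=p$, and $q_h=0$ for large $h$, this shows
that~\eqref{eq:gain} is at most $F(p)=\Gamma_\lambda(X)$. The first claim now
follows as in Corollary~\ref{cor:aniso}. For the second, apply
$\frac u{1+u}\le\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ to the eigenvalues of
$K/\lambda$, which are at most $n/\lambda$.
\end{proof}

Maximizing over $X$ gives the same inequality for the maximum information gain on
an arbitrary domain, with no additional constant.

\section{Conclusions}

Although individual eigenvalues of a Gaussian kernel matrix can react arbitrarily
fast to the bandwidth, the statistical dimension cannot. On every dataset it grows
at most like volume, in a dimension that is the smaller of $d$ and
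$O(\log(e+s_\lambda))$. The first bound is exact, and the combined exponent is
optimal up to a universal constant.

We have not tried to optimize that constant, and its best value is unknown to us.
We also do not know whether the logarithmic factor in the last claim of
Theorem~\ref{thm:logdet} can be removed for arbitrary datasets.

\appendix

\section{Feature Maps and Landmarks}

In all the appendices the kernel is Gaussian. We use the Taylor feature map
\[
\psi_j(x)=\frac{x^{\otimes j}}{\sqrt{j!}},\qquad
\psi(x)=\bigoplus_{j\ge0}\psi_j(x),\qquad
\phi(x)=e^{-\|x\|^2/2}\psi(x),
\]
for which $\langle\phi(x),\phi(y)\rangle=k(x-y)$. The next lemma is a weak form of
the guarantees in~\cite{AM,MM}.

\begin{lem}\label{lem:landmarks}
Let $K$ be the Gram matrix of unit vectors $\phi_1,\dots,\phi_n$, and let
$s=\Tr(KR)$. One can choose at most $\lceil4s^2\rceil$ of these vectors, called
\emph{landmarks}, such that the Gram matrix $K^\perp$ of the components of
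$\phi_1,\dots,\phi_n$ orthogonal to their span satisfies
\[
\|K^\perp\|\le2\lambda,\qquad\Tr K^\perp\le2\lambda s .
\]
\end{lem}
\begin{proof}
Let $T=\sum_i\phi_i\phi_i^*$ and $\pi_i=\phi_i^*(T+\lambda I)^{-1}\phi_i/s$. Draw
$m=\lceil4s^2\rceil$ independent indices from the probability vector $\pi$, and
let $\tilde T$ be the average of the corresponding operators
$\phi_i\phi_i^*/\pi_i$. After multiplication by $(T+\lambda I)^{-1/2}$ on both
sides, each of these has Frobenius norm $s$. Hence
\[
\mathbb E\,\big\|(T+\lambda I)^{-1/2}(\tilde T-T)(T+\lambda I)^{-1/2}\big\|_F^2
\le s^2/m\le1/4 .
\]
So $T+\lambda I\preceq2(\tilde T+\lambda I)$ for some outcome. The projection
$\Pi$ onto the null space of $\tilde T$ then satisfies
$\Pi\preceq\lambda(\tilde T+\lambda I)^{-1}\preceq2\lambda(T+\lambda I)^{-1}$.
Therefore $K^\perp\preceq2\lambda KR$, which gives both bounds.
\end{proof}

\section{Proof of Lemma~\ref{lem:small}}\label{app:small}

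Both sides of the inequality are continuous in $X$. So we may assume that the
points are distinct, in which case $K$ is positive definite. Write
$K=\lambda\sum_j\theta_jv_jv_j^\T$, with orthonormal $v_j$ and
$\theta_1\ge\dots\ge\theta_n>0$. Put
\[
P_j=\frac{\theta_j}{1+\theta_j},\qquad Q_j=\frac1{1+\theta_j},\qquad
W^b_{jl}=(v_j^\T D_bv_l)^2,\qquad
w^b_{jl}=W^b_{jl}\frac{(\theta_j-\theta_l)^2}{\theta_j\theta_l}.
\]
Thus $\sum_jP_j=s$, and $w^b_{jl}$ does not depend on $\lambda$. For any
$M=\sum_j\omega_jv_jv_j^\T$, expanding the commutators gives
\begin{equation}\label{eq:double}
v_j^\T[D_b,[D_b,M]]v_j=2\sum_lW^b_{jl}(\omega_j-\omega_l).
\end{equation}

Let $\dot s_b$ be the derivative of $s_\lambda(X^{b,t})$ at $t=1$, so that our
goal is to bound $\sum_b\dot s_b$. The corresponding derivative of $K$ is
$-[D_b,[D_b,K]]$. By~\eqref{eq:double} and symmetrization,
\begin{equation}\label{eq:terms}
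\dot s_b=\sum_{j,l}c^b_{jl},\qquad
c^b_{jl}\equiv W^b_{jl}(\theta_j-\theta_l)(Q_l^2-Q_j^2)
=w^b_{jl}P_jP_l(Q_j+Q_l)\ge0 .
\end{equation}
Since $s_\lambda$ decreases in $\lambda$, equation~\eqref{eq:defect} gives
$\dot s_b\le s$. We will also use
\begin{equation}\label{eq:beta}
\beta_b\equiv\big\|R^{1/2}[D_b,K]R^{1/2}\big\|_F^2
=\sum_{j,l}w^b_{jl}P_jP_l\ge\dot s_b/2 .
\end{equation}
Call a pair $(j,l)$ \emph{heavy} if $\min\{P_j,P_l\}\ge e^{-3\Lambda}$, and
\emph{light} otherwise.

\subsection{Bounding the Heavy Pairs}

Write $W_{jl}=\sum_bW^b_{jl}$ and $c_{jl}=\sum_bc^b_{jl}$. The following is an
infinitesimal case of the linear entropy inequality in~\cite{KS}.

\begin{claim}\label{claim:entropy}
For all positive numbers $g_1,\dots,g_n$ with sum $G$,
\[
\sum_{j<l}W_{jl}\,\theta_j\theta_l
\Big(\frac{g_l}{\theta_l^2}-\frac{g_j}{\theta_j^2}\Big)\log\frac{g_j}{g_l}
\le\sum_jg_j\log\frac G{g_j}.
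\]
\end{claim}
\begin{proof}
By homogeneity assume $G=1$. Let $M=\sum_j\omega_jv_jv_j^\T$ with
$\omega_j=g_j/(\lambda\theta_j)$. For $0\le h\le1$, let $K_h=K(\sqrt h\,X)$ and
\[
A(h)=K_{1-h}^{1/2}(M\circ K_h)K_{1-h}^{1/2},\qquad
H(h)=-\Tr\big(A(h)\log A(h)\big).
\]
The matrix $A(h)$ is positive semidefinite with trace $\Tr(MK)=1$. Also
$A(0)=\sum_jg_jv_jv_j^\T$, so $H(0)$ is the right side of the claim.

Fix an integer $m\ge2$ and vectors $\varphi_1,\dots,\varphi_n\in\RR^n$ with Gram
matrix $K_{1/m}$. The density matrix
$\sum_{i,j}M_{ij}\,\varphi_i^{\otimes m}(\varphi_j^{\otimes m})^\T$ has the same
nonzero eigenvalues as $A(0)$. Tracing out any one tensor factor multiplies
$M_{ij}$ by $(K_{1/m})_{ij}$, so the result has the same nonzero eigenvalues as
$A(1/m)$.

For a set $U$ of factors, let $S(U)$ be the von Neumann entropy of the reduced
density matrix. Strong subadditivity~\cite{LR} states that
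$S(U\cup\{a\})-S(U)$ does not increase when $U\not\ni a$ is enlarged. Hence
\[
H(0)-H(1/m)\le S(\{1,\dots,a\})-S(\{1,\dots,a-1\})\qquad(1\le a\le m).
\]
Summing over $a$ gives $m(H(0)-H(1/m))\le H(0)$. Letting $m\to\infty$, we obtain
$-H'(0)\le H(0)$.

It remains to compute $H'(0)$. At $h=0$, the derivatives of $M\circ K_h$ and
$K_{1-h}$ are $-\frac12\sum_b[D_b,[D_b,M]]$ and $\frac12\sum_b[D_b,[D_b,K]]$.
Since $v_j$ is an eigenvector of both $M$ and $K$, equation~\eqref{eq:double}
gives
\[
v_j^\T A'(0)v_j
=\lambda\sum_lW_{jl}\big(\omega_j(\theta_j-\theta_l)
-\theta_j(\omega_j-\omega_l)\big)
=\sum_lW_{jl}\,\theta_j\theta_l
\Big(\frac{g_l}{\theta_l^2}-\frac{g_j}{\theta_j^2}\Big).
\]
As the trace of $A(h)$ is constant, $-H'(0)=\sum_j(\log g_j)\,v_j^\T A'(0)v_j$.
This is the left side of the claim.
\end{proof}

\begin{claim}\label{claim:heavy}
The sum of $c_{jl}$ over all heavy pairs is at most $4e^3s\Lambda$.
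\end{claim}
\begin{proof}
Apply Claim~\ref{claim:entropy} with $g_j=P_j^{1+\delta}$, where
$\delta=1/\Lambda\le1$. Then $g_j/\theta_j^2=P_j^{\delta-1}Q_j^2$. For $j<l$ we
have $P_j\ge P_l$, and therefore
\[
\frac{g_l}{\theta_l^2}-\frac{g_j}{\theta_j^2}
\ge P_l^{\delta-1}(Q_l^2-Q_j^2)\ge0,\qquad
\log\frac{g_j}{g_l}\ge1-\frac{P_l}{P_j}
=\frac{(\theta_j-\theta_l)Q_l}{\theta_j}.
\]
Since $\theta_lQ_l=P_l$, the $(j,l)$ term on the left side is at least
$P_l^\delta c_{jl}$. On the right side, $G\le s$ and
$u^\delta\log(1/u)\le1/(e\delta)$ give
\[
G\log G+(1+\delta)\sum_jP_j\cdot P_j^\delta\log(1/P_j)
\le s\Lambda+\frac2e\,s\Lambda\le2s\Lambda .
\]
Heavy pairs have $P_l^\delta\ge e^{-3}$. Counting both orders of each pair, and
noting that $c_{jj}=0$, proves the claim.
\end{proof}

\subsection{Bounding the Light Pairs in One Coordinate}

\begin{claim}\label{claim:light}
For each $b$, the sum of $c^b_{jl}$ over all light pairs is at most
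$64s/(e+s)^2$.
\end{claim}
\begin{proof}
We first show that $\beta_b\le2s+16s^2$. Pairs with
$\min\{\theta_j,\theta_l\}\le1$ have $Q_j+Q_l\ge1/2$. So they contribute at most
$2\dot s_b\le2s$ to $\beta_b$.

Now fix one of the at most $2s$ indices $l$ with $\theta_l>1$.
Apply~\eqref{eq:terms} and the bound $\dot s_b\le s$ with the parameter
$\lambda\theta_l$ in place of $\lambda$. For this parameter, $P_l=Q_l=1/2$, and
$P_j\ge1/2$ for all $j<l$. The pairs $(j,l)$ and $(l,j)$ therefore give
\[
\frac14\sum_{j<l}w^b_{jl}\le s_{\lambda\theta_l}(X)\le s .
\]
Hence the pairs with $\theta_j,\theta_l>1$ contribute at most
$2\cdot2s\cdot4s=16s^2$ to $\beta_b$.

The functions $f_j(\eta)=z(\eta)^*v_j/\sqrt{\lambda\theta_j}$ are orthonormal in
$L_2(p)$, and $\tau_\lambda(\eta)=p(\eta)\sum_jP_j|f_j(\eta)|^2$.
Equation~\eqref{eq:comm}, with $\partial_bV=\eta_b$, shows that
$w^b_{jl}=|\langle\eta_bf_j,f_l\rangle_{L_2(p)}|^2$. It also shows that the double
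integral in~\eqref{eq:moment} equals $\beta_b$. By Bessel's inequality
and~\eqref{eq:moment},
\[
\sum_{j,l}w^b_{jl}P_j\le\int\eta_b^2\,\tau_\lambda(\eta)\,d\eta
=s+\beta_b\le16s(e+s).
\]
By symmetry and $Q_j+Q_l\le2$, the light pairs in~\eqref{eq:terms} sum to at most
$4e^{-3\Lambda}\sum_{j,l}w^b_{jl}P_j$. The claim follows since $e^\Lambda=e+s$.
\end{proof}

\subsection{Bounding the Coordinates Orthogonal to the Landmarks}

Choose landmarks by Lemma~\ref{lem:landmarks}, and let $E\subseteq\RR^d$ be the
linear span of the corresponding data points. Its dimension $m$ is at most
$4(e+s)^2$. Rotating $X$ does not change $\sum_b\dot s_b$, so assume that $E$ is
spanned by the first $m$ coordinates.

\begin{claim}\label{claim:perp}
$\sum_{b>m}\dot s_b\le Cs\Lambda$.
\end{claim}
\begin{proof}
Write $x_i=(x_i',y_i)\in E\oplus E^\perp$, so that $K$ is the Gram matrix of the
vectors $\phi(x_i')\otimes\phi(y_i)$. Project these onto the subspace of vectors
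$f\otimes\phi(0)$, which contains the landmarks. The projections have Gram matrix
\[
K^0_{ij}=e^{-\|x_i'-x_j'\|^2/2}\,e^{-\|y_i\|^2/2-\|y_j\|^2/2}.
\]
The remainder $K^1=K-K^0$ satisfies $0\preceq K^1\preceq K^\perp$, so
\begin{equation}\label{eq:K1}
\Tr K^1\le2\lambda s,\qquad\|K^1\|_F^2\le4\lambda^2s .
\end{equation}
We bound the contributions of $K^0$ and $K^1$ to~\eqref{eq:beta} separately.

Since $K_{ij}=K^0_{ij}e^{\langle y_i,y_j\rangle}$, expanding the exponential and
applying the Schur product theorem gives $K\succeq\sum_{b>m}D_bK^0D_b$. Also
$K^0RK^0\preceq K^0$, because $K^0\preceq K$. Therefore
\begin{equation}\label{eq:part0}
\sum_{b>m}\big\|R^{1/2}[D_b,K^0]R^{1/2}\big\|_F^2
\le4\sum_{b>m}\Tr(RD_bK^0RK^0D_b)\le4\Tr(RK)=4s .
\end{equation}

Let $a_{ij}=\|y_i-y_j\|^2$, so that
$\sum_{b>m}\|[D_b,K^1]\|_F^2=\sum_{i,j}a_{ij}(K^1_{ij})^2$. Consider a pair with
$a_{ij}>16\Lambda$, labeled so that $\|y_i\|\le\|y_j\|$. Then
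$\|y_j\|^2\ge a_{ij}/4>4$. If $\|y_i\|\ge1$, then
\[
|K^1_{ij}|\le\max\{K_{ij},K^0_{ij}\}\le e^{-a_{ij}/4}.
\]
If $\|y_i\|<1$, then
\[
|K^1_{ij}|\le e^{-\|y_j\|^2/2}\big|e^{\langle y_i,y_j\rangle}-1\big|
\le\|y_i\|\,\|y_j\|\,e^{\|y_j\|-\|y_j\|^2/2}
\le C\|y_i\|\,e^{-a_{ij}/16}.
\]
Now $K^1_{ii}=1-e^{-\|y_i\|^2}\ge\frac12\min\{1,\|y_i\|^2\}$ and
$K^1_{jj}\ge\frac12$. So in both cases
\[
a_{ij}(K^1_{ij})^2\le Ca_{ij}e^{-a_{ij}/8}K^1_{ii}K^1_{jj}
\le Ce^{-\Lambda}K^1_{ii}K^1_{jj}.
\]
Adding the pairs with $a_{ij}\le16\Lambda$, and using $\|R\|\le1/\lambda$
and~\eqref{eq:K1}, we get
\begin{equation}\label{eq:part1}
\sum_{b>m}\big\|R^{1/2}[D_b,K^1]R^{1/2}\big\|_F^2
\le\frac{16\Lambda\|K^1\|_F^2+Ce^{-\Lambda}(\Tr K^1)^2}{\lambda^2}
\le Cs\Lambda .
\end{equation}
The claim follows from~\eqref{eq:beta}, \eqref{eq:part0} and~\eqref{eq:part1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
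Every term $c^b_{jl}$ is nonnegative. It has $b>m$, or comes from a heavy pair, or
comes from a light pair with $b\le m$. By Claims~\ref{claim:heavy},
\ref{claim:light} and~\ref{claim:perp},
\[
\sum_b\dot s_b\le4e^3s\Lambda+4(e+s)^2\cdot\frac{64s}{(e+s)^2}+Cs\Lambda
\le Cs\Lambda .\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:large}}\label{app:large}

If $s<1/2$, then no eigenvalue of $K$ exceeds $\lambda$. By
Proposition~\ref{prop:basic}(a), $s_\lambda(tX)\le n/\lambda\le2s\le t^\Lambda s$.
So assume that $s\ge1/2$, and put
\[
N=\lfloor2s\rfloor+1\ge2,\qquad r_0=\sqrt{8\log(4N)},\qquad
J=\lceil2r_0^2\rceil,\qquad q=\lceil2\log_2t\rceil .
\]
A set is \emph{$r$-separated} if its pairwise distances are at least $r$.

\subsection{Covering the Dataset}

\begin{claim}\label{claim:separated}
Let $Y$ consist of $N$ points. If $Y$ is $r_0/2$-separated, then
$K(Y)\succeq\frac34I$. If, for some $a\ge1$, the set $Y$ is $r_0/(2a)$-separated
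and lies in a ball of radius $r_0/a$, then $K(Y)\succeq\frac12a^{-2J}I$.
\end{claim}
\begin{proof}
In the first case the off-diagonal entries are at most $e^{-r_0^2/8}=1/(4N)$, and
Gershgorin's theorem applies.

In the second case, center the ball at the origin. Let $G_j$ be the Gram matrix of
the vectors $\psi_j(y)$ for $y\in Y$, and let
$\Omega_a=\diag(e^{-a^2\|y\|^2/2})$. By the first case,
\[
K(aY)=\sum_{j\ge0}a^{2j}\,\Omega_aG_j\Omega_a\succeq\tfrac34I .
\]
Each diagonal entry of the sum over $j>J$ is the probability that a Poisson
variable with mean at most $r_0^2$ exceeds $J$. This is at most
$e^{(e-1)r_0^2-J}\le e^{-r_0^2/8}=1/(4N)$, so that sum has norm at most $1/4$.
Hence
\[
a^{2J}\sum_{j\le J}G_j\succeq\sum_{j\le J}a^{2j}G_j
\succeq\tfrac12\Omega_a^{-2}\succeq\tfrac12\Omega_1^{-2}.
\]
Multiplying by $\Omega_1$ on both sides gives the claim.
\end{proof}

\begin{claim}\label{claim:cover}
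After removing at most $8N2^{2qJ}\lambda s$ points, $X$ can be covered by $N^q$
balls of radius $r_0/t^2$.
\end{claim}
\begin{proof}
Let $\mathcal V$ be the span of the eigenvectors of $\sum_i\phi(x_i)\phi(x_i)^*$
whose eigenvalues exceed $\lambda$. Let $\varepsilon_i$ be the squared distance
from $\phi(x_i)$ to $\mathcal V$. By Proposition~\ref{prop:basic}(a),
$\dim\mathcal V<N$ and $\sum_i\varepsilon_i\le2\lambda s$. Remove the points with
$\varepsilon_i>2^{-2qJ}/(4N)$. Their number is within the stated bound.

For any $N$ remaining points, the projections of their features onto $\mathcal V$
satisfy a linear relation with a unit coefficient vector. By Cauchy--Schwarz,
their kernel matrix has an eigenvalue of at most $2^{-2qJ}/4$. By
Claim~\ref{claim:separated}, these points are not $r_0/2$-separated. For
$1\le j<q$, they also cannot be $r_02^{-j-1}$-separated while lying in a ball of
radius $r_02^{-j}$.

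A maximal separated subset is the set of centers of a cover. So the remaining
points are covered by $N$ balls of radius $r_0/2$. For $1\le j<q$, those in a ball
of radius $r_02^{-j}$ are covered by $N$ balls of half that radius. Iterating gives
$N^q$ balls of radius $r_02^{-q}\le r_0/t^2$.
\end{proof}

\subsection{Dilating a Small Ball}

Put $r=r_0/t^2$, $m=\lceil4s^2\rceil$ and
$L=\lceil44m^2r_0^2+2m\log_2t\rceil$. We first show that a combination of few
features from a small ball has little weight in high degrees, however large its
coefficients are.

\begin{claim}\label{claim:turan}
Let $\|y_1\|,\dots,\|y_m\|\le r$, and let $v=\sum_{l=1}^mc_l\psi(y_l)$ have
degree-$j$ component $v_j$. Then $t^{2j}\|v_j\|\le\|v\|$ for all $j\ge L$.
\end{claim}
\begin{proof}
Let $M_j=\sum_lc_ly_l^{\otimes j}=\sqrt{j!}\,v_j$. For $j\ge m$,
\[
\sum_lc_l\,(y_l-y_1)\otimes\dots\otimes(y_l-y_m)\otimes y_l^{\otimes(j-m)}=0,
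\]
since every summand has a zero factor. Expanding the products gives
\[
\|M_j\|\le\sum_{i=1}^m\binom mi r^i\|M_{j-i}\| .
\]
Since $\sum_{i=1}^m\binom mi(2m)^{-i}\le\sqrt e-1<1$, induction on $j$ yields
$\|M_j\|\le\max_{i<m}(2mr)^{j-i}\|M_i\|$. For $i<m$ we have
$\|M_i\|\le\sqrt{i!}\,\|v\|\le(2mr_0)^i\|v\|$ and
$t^{2j}(2mr)^{j-i}=t^{2i}(2mr_0)^{j-i}$. Hence, for $j\ge L$,
\[
t^{2j}\|v_j\|\le t^{2m}\frac{(2mr_0)^j}{\sqrt{j!}}\,\|v\|
\le t^{2m}2^{-j}\|v\|\le\|v\|,
\]
where the second step uses $j!\ge(j/e)^j$ and $j\ge16e\,m^2r_0^2$.
\end{proof}

\begin{claim}\label{claim:ball}
If $Y$ lies in a ball of radius $r$ and $s_\lambda(Y)\le s$, then
\[
s_\lambda(tY)\le(L+1)^2m^2+16t^2e^{2r_0^2}s .
\]
\end{claim}
\begin{proof}
Center the ball at the origin and put $B=e^{r_0^2/2}$. Choose landmarks
$y_1,\dots,y_m\in Y$ by Lemma~\ref{lem:landmarks}, with repetitions if necessary.
For $y\in Y$, let $v(y)=\sum_lc_l(y)\psi(y_l)$ be the projection of $\psi(y)$ onto
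the span of their features. Then
\begin{equation}\label{eq:residual}
\|v(y)\|\le\|\psi(y)\|\le B,\qquad
\sum_{y\in Y}\|\psi(y)-v(y)\|^2\le2B^2\lambda s .
\end{equation}

For $i<L$, let $u_i(y)$ be the projection of $\psi_i(y)$ onto the span of
$\psi_i(y_1),\dots,\psi_i(y_m)$. For $i\ge L$, let $u_i(y)=v_i(y)$. These vectors
have three properties.
\begin{enumerate}
\item The errors $\delta_i(y)=\|\psi_i(y)-u_i(y)\|$ satisfy
$\sum_i\delta_i(y)^2\le\|\psi(y)-v(y)\|^2$. Indeed, for $i<L$ the vector $v_i(y)$
lies in the space onto which we project.
\item Both $\|\psi_i(y)\|$ and $\|u_i(y)\|$ are at most $Bt^{-2i}$. For $\psi_i$
this follows from $r_0^i/\sqrt{i!}\le B$. For $u_i$ it follows by projection when
$i<L$, and from Claim~\ref{claim:turan} when $i\ge L$.
\item Viewed as functions on $Y$, all coordinates of all the $u_i$ lie in one
space of dimension at most $(L+1)m$. Each $i<L$ contributes at most $m$
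dimensions, and all $i\ge L$ share the functions $c_1,\dots,c_m$.
\end{enumerate}

For $j\ge0$ write $a=\lceil j/2\rceil$ and $b=\lfloor j/2\rfloor$. We approximate
\[
\psi_j(ty)=t^j\binom ja^{-1/2}\psi_a(y)\otimes\psi_b(y)
\qquad\text{by}\qquad
\tilde\psi_j(y)=t^j\binom ja^{-1/2}u_a(y)\otimes u_b(y).
\]
By the second property, and since $j\le2b+1$ and $j\le2a$,
\[
\|\psi_j(ty)-\tilde\psi_j(y)\|
\le t^j\big(\delta_a(y)\|\psi_b(y)\|+\|u_a(y)\|\delta_b(y)\big)
\le tB\big(\delta_a(y)+\delta_b(y)\big).
\]
Each index occurs at most twice as $a$ and twice as $b$. With
$\tilde\psi=\bigoplus_j\tilde\psi_j$, the first property and~\eqref{eq:residual}
therefore give
\[
\sum_{y\in Y}\|\psi(ty)-\tilde\psi(y)\|^2\le8t^2B^2\cdot2B^2\lambda s .
\]

By the third property, the coordinates of $\tilde\psi$ span a space of functions
on $Y$ of dimension at most $(L+1)^2m^2$. Since row rank equals column rank, the
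same bound holds for the span of the vectors $\tilde\psi(y)$. Multiplying by
$e^{-t^2\|y\|^2/2}\le1$ turns $\psi(ty)$ into $\phi(ty)$, and increases neither
the rank nor the error. Proposition~\ref{prop:basic}(b) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
By Claim~\ref{claim:cover}, partition $X$ into the removed points and at most
$N^q$ parts, each contained in a ball of radius $r$. By
Proposition~\ref{prop:basic}(c), every part has statistical dimension at most $s$.
Apply Proposition~\ref{prop:basic}(a) to the removed points and
Claim~\ref{claim:ball} to the other parts. Summing with
Proposition~\ref{prop:basic}(c) gives
\[
s_\lambda(tX)\le8N2^{2qJ}s+N^q\big((L+1)^2m^2+16t^2(4N)^{16}s\big).
\]
Here $N\ge2$, $q\le3\log_2t$, $J\le C\log N$, $m\le N^2$ and
$L\le CN^5\log_2t$. Since $t\ge2$ and $s\ge1/2$, the right side is at most
$N^{C\log t}s=t^{C\log N}s\le t^{C\Lambda}s$.
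\end{proof}

\end{document}
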